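# On recovering a field of characteristic zero from its recursively enumerable subfields modulo finite transcendence degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a recursive field of characteristic $0$ with an infinite recursive transcendence basis. Let $\mathcal L(F)$ be the lattice of its recursively enumerable, relatively algebraically closed subfields, and let $\mathcal L^*(F)$ be this order modulo finite transcendence degree. It is shown that $\mathcal L^*(F)$ determines $F$ together with its recursive presentation: for two such fields, every isomorphism $\mathcal L^*(F)\to\mathcal L^*(F')$ is induced by exactly one field isomorphism, and that isomorphism is recursive. This is a counterpart for fields of Ash's conjecture on vector spaces. Furthermore, a relation on either order is first-order definable iff it is arithmetical and invariant under the recursive automorphisms of $F$. In particular, whether the members of $\mathcal L(F)$ above a given one can be learned from an informant is a first-order property of its position in the order. A weaker result, countability of the automorphism group of the quotient, is obtained for a class of recursive matroids that includes the corresponding fields of positive characteristic.

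*Keywords:* Inductive inference; Learning algebraic structures; Recursively enumerable subfields; Automorphisms; Definability; Recursive matroids

## 1. Introduction

In the model of Gold [7], a learner reads more and more data about a recursively enumerable (r.e.) set and has to settle on a correct description of it. When the sets are substructures of a recursive algebraic structure, one would like to read off their learnability from the algebra. Stephan and Ventsov [18] did this for learning the ideals of a ring from positive data. Harizanov and Stephan [9] found such criteria for the r.e. superspaces of an r.e. subspace $V$ of the standard rational vector space $V_\infty$, both for positive data and for switching between positive and negative data. For learning from an informant, that is, from complete data, they met an obstacle. They constructed two 0-thin spaces, each having just two r.e. superspaces up to finite dimension, of which only one yields an explanatorily learnable class.

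These examples concern the part of the lattice above $V$. They leave open whether learnability is determined by the position of a substructure among *all* r.e. substructures, and whether this remains so when finite-dimensional differences are disregarded. Behind this lies a more basic question: how much of a recursive structure does the order of its r.e. substructures remember?

For sets it remembers little. Lachlan showed that the lattice $\mathcal E^*$ of r.e. sets modulo finite sets has continuum many automorphisms, and Soare showed that all maximal sets are automorphic (see [17] for both). As Proposition 2.3 records, automorphisms of $\mathcal E^*$ can destroy learnability. For vector spaces, Guichard [8] proved that every automorphism of the lattice of r.e. subspaces comes from a recursive semilinear bijection. Ash conjectured that the automorphisms of the quotient modulo finite dimension come from recursive semilinear maps with finite-dimensional kernel and cokernel (see [1]).

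Harizanov and Stephan also considered recursive matroids. The main nonlinear example is algebraic dependence in a field, whose recursion theory was developed by Metakides and Nerode [11]. Galminas and Rosenthal [5] interpreted arithmetic in the resulting lattice $\mathcal L(F)$. Evans and Hrushovski [4] recovered an algebraically closed field from its dependence geometry, and Gismatullin [6] extended this to other fields. These reconstructions use configurations of subfields of finite transcendence degree. In the quotient $\mathcal L^*(F)$, all such subfields collapse to the least element. Moreover, $\mathcal L(F)$ is not modular, so the usual coordinatization of subspace lattices does not apply directly.

The present work shows that the quotient nevertheless loses nothing. We consider recursive fields of characteristic $0$ with an infinite recursive transcendence basis; they need not be algebraically closed. Every isomorphism $\mathcal L^*(F)\to\mathcal L^*(F')$ is induced by a unique field isomorphism, which is recursive (Theorem 4.5). Unlike in Ash's conjecture, no finite defects have to be allowed. We then determine the definable relations of both orders, and show that a single first-order sentence about $\mathcal L^*(F)$ characterizes $F$ among these fields up to recursive isomorphism (Theorem 5.2). It follows that learnability from an informant is a first-order property (Corollary 5.3). The formula expressing it codes arithmetic, so it is far less simple than the criteria in [9].

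The proof applies differentials to turn an order isomorphism into a representation of recursive matrices by operators modulo finite rank. In Section 3, a pair of recursively inseparable sets forces such a representation to obey a form of Schur's lemma. The field isomorphism is then read off from eigenvalues. This needs characteristic $0$. In positive characteristic we prove only that there are countably many automorphisms, as a case of a theorem on matroids (Theorem 6.1).

## 2. Preliminaries

### 2.1. Notions from recursion theory

We write $W_e$ for the $e$th r.e. set, $\langle\cdot,\cdot\rangle$ for a recursive pairing bijection, and $K_s$ for stage $s$ of the halting set $K$. Sets are identified with their characteristic functions. An r.e. set is *maximal* if its class is a coatom of $\mathcal E^*$. A set $B$ is *autoreducible* if some oracle algorithm computes each $B(x)$ from $B$ without querying $x$. We use the following results.

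- Any two maximal sets are automorphic in $\mathcal E^*$ (Soare [17]).
- Some maximal set is not autoreducible (Ladner [10]).
- Some maximal set has nonelements $a_0<a_1<\cdots$ such that $n\in K$ implies $n\in K_{a_n}$ (Yates [19]; see [9, Example 5.6]).
- Every partial recursive function is computed by a machine with finitely many counters and two kinds of instruction: increase a counter; or decrease a counter if it is positive, and branch according to whether it was (Minsky [13]).

### 2.2. Notions from algebra

Call a field $F$ *admissible* if it is a recursive field of characteristic $0$ with domain $\mathbb N$, and some infinite recursive sequence $\epsilon_0,\epsilon_1,\dots$ is a transcendence basis over $\mathbb Q$. Examples are the usual presentations of $\mathbb Q(\epsilon_0,\epsilon_1,\dots)$ and of its algebraic closure. By Rabin [16], we may regard $F$ as an r.e. subfield of a recursive algebraic closure $\bar F$. For field elements, *independent* means algebraically independent.

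For $A\subseteq F$, let $\mathrm{cl}(A)$ consist of the elements of $F$ algebraic over $\mathbb Q(A)$. Then $\mathcal L(F)$ is the lattice of r.e. sets $A$ with $A=\mathrm{cl}(A)$. For arbitrary $A,B\subseteq\bar F$, write $A\le^*B$ if $\mathbb Q(A\cup B)$ has finite transcendence degree over $\mathbb Q(B)$, and write $A=^*B$ if $A\le^*B\le^*A$. Field embeddings preserve $\le^*$. The partial order $\mathcal L^*(F)$ is $\mathcal L(F)$ modulo $=^*$. For r.e. $A\subseteq F$, let $[A]$ be the class of $\mathrm{cl}(A)$. The supremum of $[A]$ and $[B]$ is $[A\cup B]$.

Let $\Omega$ be the $\bar F$-space of Kähler differentials of $\bar F$ over $\mathbb Q$, with basis $d\epsilon_0,d\epsilon_1,\dots$. Two standard facts hold in characteristic $0$ [3, Chapter 16].

- Elements are independent iff their differentials are linearly independent.
- If $b,a_1,\dots,a_n$ lie in a subfield $L$ and $db$ is a linear combination of the $da_i$, then the coefficients can be taken in $L$.

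The map $d$ is recursive: given $a$, search for a rational polynomial $p$ with $p(a,\vec\epsilon\,)=0$ and $\partial_1p(a,\vec\epsilon\,)\ne0$, and differentiate. Hence independence is decidable.

Let $\Omega(A)$ be the span of $\{da:a\in A\}$. For subspaces, write $U\le^*V$ if $(U+V)/V$ has finite dimension. Sums, intersections, linear images and linear preimages preserve this relation. Also, $A\le^*B$ iff $\Omega(A)\le^*\Omega(B)$.

**Lemma 2.1.** *Let $F$ be admissible and $A,B\subseteq F$ be r.e. Then $\Omega(A)\cap\Omega(B)=^*0$ iff every r.e. $C\subseteq F$ with $C\le^*A\le^*B\cup C$ satisfies $A\le^*C$.*

**Proof.** If the intersection has finite dimension, the modular law gives $\Omega(A)=^*\Omega(A)\cap(\Omega(B)+\Omega(C))=^*\Omega(C)$.

Otherwise, take a recursive sequence $a_0,a_1,\dots$ in $A$ whose differentials form a basis of $\Omega(A)$. Consider the r.e. set $\{n:a_n\in\mathrm{cl}(B\cup\{a_j:j<n\})\}$. It contains the largest index in the support of every nonzero vector of the intersection. So it is infinite and has an infinite recursive subset $S$. Put $C=\{a_n:n\notin S\}$. By induction every $a_n$ lies in $\mathrm{cl}(B\cup C)$, but $A\not\le^*C$. □

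### 2.3. Notions from learning theory

**Definition 2.2.** (See [7,9].) A *learner* is a total recursive function $M$ from binary strings to numbers. Its hypotheses on a set $W$ are $e_n=M(W(0)\cdots W(n))$. A class is *InfBC-learnable* if there is one learner such that, on each member $W$, almost all $e_n$ are indices of $W$. It is *InfEx-learnable* if the learner can moreover be chosen so that these sequences converge.

A learner can wait for data and rearrange them. Hence the order of presentation is immaterial, and both criteria are preserved by recursive permutations of $\mathbb N$. Automorphisms of $\mathcal E^*$ behave differently.

**Proposition 2.3.** *There are r.e. sets $A$ and $B$, automorphic in $\mathcal E^*$, such that the class of finite variants of $A$ is InfEx-learnable and that of $B$ is not.*

**Proof.** Let $A$ be the maximal set of Yates and $B$ that of Ladner. They are automorphic by Soare's theorem.

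Fix a one-one reduction $h$ of $A$ to $K$. If $W$ is a finite variant of $A$ with nonelements $c_0<c_1<\cdots$, then $c_{2n}\ge a_n$ for almost all $n$. At stage $s$, the learner forms
$$D_s=\{x\le s: c_{2h(x)}\le s\text{ and }W(x)\ne K_s(h(x))\}$$
and conjectures $(A-D_s)\cup(W\cap D_s)$. Almost all $x$ never enter $D_s$. Each remaining $x$ eventually belongs to $D_s$ exactly when $W(x)\ne A(x)$. So the learner converges to an index of $W$.

Suppose that $M$ InfEx-learns the finite variants of $B$ and makes no mind change on $B$ after position $n_0$. For $x>n_0$, we have $x\notin B$ iff $M$ makes a mind change after $n_0$ on $B\cup\{x\}$. Searching for such a change while enumerating $B$ gives an autoreduction, a contradiction. □

## 3. Recursive operators modulo finite rank

Let $k$ be a recursive algebraically closed field, and let $N$ be a $k$-space with an infinite basis, with vectors coded by their coordinates. For linear maps, $f\equiv g$ means that $f-g$ has finite rank. Let $\mathcal Q(N)$ be the algebra of recursive linear operators on $N$ modulo $\equiv$. A finite set of operators is *locally finite* if every vector lies in a finite-dimensional subspace invariant under all of them. Two elementary facts will be needed.

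(F1) A recursive operator $b$ with finite-dimensional kernel and cokernel is invertible in $\mathcal Q(N)$. To see this, search for preimages of the basis vectors modulo a fixed complement of the range. This gives a recursive $c$ with $bc\equiv1$. Then $b(cb-1)\equiv0$, so $cb\equiv1$.

(F2) A locally finite operator $b$ with finite-dimensional kernel has finite-dimensional cokernel. Indeed, $\dim Y/bY\le\dim\ker b$ for every finite-dimensional invariant $Y$.

If an operator is a scalar up to finite rank, that scalar cannot in general be computed from a program for the operator. Suitable commuting operators make it computable.

**Lemma 3.1.** *Let $\mathcal B$ and $\mathcal G$ be finite sets of recursive operators such that $bg\equiv gb$ for $b\in\mathcal B$ and $g\in\mathcal G$. Assume that $\mathcal B$ is not locally finite. If $w_0,w_1,\dots$ is a recursive sequence of words over $\mathcal G$ and $w_n\equiv\lambda_n$ with $\lambda_n\in k$, then $n\mapsto\lambda_n$ is recursive.*

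**Proof.** Fix a vector $v$ lying in no finite-dimensional $\mathcal B$-invariant subspace. Fix a finite-dimensional space $E$ containing the ranges of all $bg-gb$. If $w_n=g_1\cdots g_r$, the range of $bw_n-w_nb$ lies in $E_n=\sum_i g_1\cdots g_{i-1}E$, which can be computed from $n$.

For a subspace $Y$ put $Y^+=Y+\sum_{b\in\mathcal B}bY$. Search for $\lambda\in k$ and a finite-dimensional space $Y_0$ containing $v$ and $E_n$ such that
$$(w_n-\lambda)Y_0^+\subseteq Y_0 .$$
The search ends, since one may take $\lambda=\lambda_n$ and let $Y_0$ contain the range of $w_n-\lambda_n$.

Consider any solution, and put $u=w_n-\lambda$ and $Y_{m+1}=Y_m^+$. Since $ubY_m\subseteq buY_m+E_n$, induction gives $uY_{m+1}\subseteq Y_m$. So $u$ induces a locally nilpotent operator on the infinite-dimensional space $(\bigcup_mY_m)/Y_0$. This operator differs from $\lambda_n-\lambda$ by finite rank, and hence has $\lambda_n-\lambda$ as an eigenvalue. Thus $\lambda=\lambda_n$. □

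Let $F$ be admissible. By a *matrix* we mean an $\mathbb N\times\mathbb N$ matrix $g$ over $F$ whose columns have finite support and can be computed as finite lists. Its entries are $g(m,n)$. We describe matrices by their action on unit vectors $\delta_n$, coding tuples of subscripts bijectively by numbers. For r.e. $A\subseteq F$, let $\mathcal R_A$ be the ring of matrices whose set of entries is $\le^*A$, and let $\mathcal R=\mathcal R_\emptyset$. Elements of $F$ are identified with scalar matrices. A matrix is *finite* if almost all its entries are $0$.

Fix a $\{0,1\}$-valued partial recursive function $\psi$ with no total recursive extension. The next lemma uses it in the spirit of Miller's finitely presented group whose nontrivial quotients all have unsolvable word problem [12].

**Lemma 3.2.** *There are finitely many matrices in $\mathcal R$, finitely many relations that they satisfy modulo finite matrices, and a recursive sequence of words $w_n$ in them, such that:*

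(a) *each $w_n$ differs from $0$ or from $1$ by a finite matrix;*

(b) *in every ring, the relations imply $w_n=\psi(n)$ whenever $\psi(n)$ is defined.*

**Proof.** Take a counter machine that, on input $n$, halts with empty counters in the state $q_{\psi(n)}$ if $\psi(n)$ is defined, and runs forever otherwise. Let $\vec m$ range over counter contents and $l$ over $\mathbb N$. Define
$$\iota\delta_l=\delta_{\vec0,l},\qquad s\delta_l=\delta_{l+1},\qquad t\delta_{l+1}=\delta_l,\qquad T\delta_{\vec m,l+1}=\delta_{\vec m,l},$$
with $t\delta_0=0$ and $T\delta_{\vec m,0}=0$. Let $c_i$ act on $\delta_{\vec m,l}$ by adding $1$ to $m_i$. Let $z_i$ fix $\delta_{\vec m,l}$ if $m_i=0$ and annihilate it otherwise. For each state $q$, let $e_q\delta_{\vec m,l}=\delta_l$ if the machine reaches $q_1$ from $(q,\vec m)$ in at most $l$ steps, and let $e_q\delta_{\vec m,l}=0$ otherwise. The relations are:

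- $c_ic_j=c_jc_i$, $\ Tc_i=c_iT$, $\ T\iota=\iota t$, $\ z_i\iota=\iota$, and $z_ic_j=c_jz_i$ for $i\ne j$;
- $e_q=se_{q'}Tc_i$, if state $q$ increases counter $i$ and passes to $q'$;
- $e_qc_i=se_{q'}T$ and $e_qz_i=se_{q''}Tz_i$, if $q$ decreases counter $i$ and passes to $q'$ when that counter is positive, and passes to $q''$ otherwise;
- $e_{q_0}\iota=0$, $\ e_{q_1}\iota=1$ and $st=1$.

The relation $st=1$ fails in one entry, and the others hold exactly.

For a configuration $\kappa=(q,\vec m)$, put $w_\kappa=e_q\bigl(\prod_ic_i^{m_i}\bigr)\iota$. Let $w_n$ be the word of the initial configuration with input $n$. As a matrix, $w_\kappa$ fixes $\delta_l$ if $q_1$ is reached within $l$ steps and annihilates it otherwise. This gives (a).

The relations imply $w_\kappa=sw_{\kappa'}t$ when $\kappa'$ is the successor of $\kappa$. For a test with $m_i=0$, one first inserts $z_i$ before $\iota$ and moves it to the left. So a halting computation of length $r$ gives $w_n=s^r\psi(n)t^r=\psi(n)$. □

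**Theorem 3.3.** *Let $\phi:\mathcal R\to\mathcal Q(N)$ be a unital ring homomorphism that vanishes on finite matrices. Then there is a field embedding $\sigma:F\to k$ such that $\phi(a)-\sigma(a)$ has infinite-dimensional kernel for every $a\in F$.*

The kernel of an element of $\mathcal Q(N)$ is well defined up to $=^*$. No effectiveness of $\phi$ is assumed.

**Proof.** Let $\mathcal C$ be the commutant of $\phi(\mathcal R)$ in $\mathcal Q(N)$. Choose a finite set $\mathcal G$ of recursive operators representing the images of the matrices in Lemma 3.2, and evaluate the words $w_n$ in $\mathcal G$.

*Every finite set of representatives of elements of $\mathcal C$ is locally finite.* Otherwise Lemma 3.1 would compute the scalars $\lambda_n\equiv w_n$, which form a total extension of $\psi$.

*Each such representative $b$ has only finitely many eigenvalues.* By local finiteness, $N$ is the direct sum of the generalized eigenspaces of $b$. For finite $\Lambda\subseteq k$, let $N_\Lambda$ be the sum of those belonging to $\Lambda$. Choose $\Lambda$ so that $N_\Lambda$ contains the range of $bg-gb$ for each $g\in\mathcal G$, and the range of the difference of the two sides of each relation.

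The map $N\to N/N_\Lambda$ induced by $g$ then commutes with $b$, so it annihilates $N_\Lambda$. Hence $\mathcal G$ acts on $N/N_\Lambda$, and there it satisfies the relations exactly. Membership in $N_\Lambda$ is decidable, by computing the minimal polynomial of $b$ at the given vector. If there were a vector $v\notin N_\Lambda$, the characteristic function of $\{n:w_nv\notin N_\Lambda\}$ would be a recursive extension of $\psi$. So $N=N_\Lambda$.

Now let $\mathcal Z$ be the centre of $\mathcal C$. It contains $k$ and $\phi(F)$. It also contains the inverse of each of its members that is invertible in $\mathcal Q(N)$. Let $\mathfrak m$ be a maximal ideal of $\mathcal Z$. We show that $\mathcal Z/\mathfrak m=k$.

Let $b$ represent an element of $\mathcal Z$, and let $p$ be the product of the operators $b-\lambda$ over its eigenvalues. Then $p$ is locally nilpotent. Let $c$ represent any element of $\mathcal Z$. Some finite-dimensional space $Y$, invariant under $c$ and $p$, contains the range of $cp-pc$. On $N/Y$ the two operators commute, so $cp$ is locally nilpotent and $1-cp$ is bijective there. By (F1), $1-cp$ is invertible in $\mathcal Z$. As $c$ was arbitrary, $p$ lies in $\mathfrak m$. Hence so does one of its factors $b-\lambda$.

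Let $\sigma(a)$ be the image of $\phi(a)$ in $\mathcal Z/\mathfrak m=k$. Then $\sigma$ is a field embedding and $\phi(a)-\sigma(a)$ is not invertible. By (F1) and (F2), its kernel has infinite dimension. □

## 4. Recovering the field

In this section $F$ and $F'$ are admissible, and $\Omega'$ is the space of differentials of $\bar F'$. A field element will be detected as a slope shared by infinitely many independent linear forms.

**Definition 4.1.** A *frame* is a recursive independent family $x=(x^i_n)$ in $F$, where $i\in\{1,2,3\}$ and $n\in\mathbb N$. It is a frame *over* $A$ if it is independent over $\mathbb Q(A)$. Put $X_i=\{x^i_n:n\in\mathbb N\}$ and $X=X_1\cup X_2\cup X_3$. For a matrix $g$, distinct $i,j$, and $a\in F$, put
$$G_{ij}(g)=\Bigl\{x^i_n-\sum_mg(m,n)\,x^j_m:n\in\mathbb N\Bigr\},\qquad Q_x(a)=(X_1,X_2,G_{12}(1),G_{12}(a)).$$
For a quadruple $Q=(U_1,U_2,U_3,U_4)$ of subspaces of a vector space, put
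$$E_\lambda(Q)=\{v\in U_1:(\exists w\in U_2)\,[\,v-w\in U_3\wedge v-\lambda w\in U_4\,]\}.$$
The *spectrum* of $Q$ is the set of $\lambda$ for which $E_\lambda(Q)$ has infinite dimension.

Operations and comparisons on quadruples are componentwise. For a linear map $f:N_1\to N_2$ with $N_1\cap N_2=0$, let $\Gamma(f)=\{v-fv:v\in N_1\}$.

**Lemma 4.2.**

(a) *If $Q\le^*Q'$, then $E_\lambda(Q)\le^*E_\lambda(Q')$.*

(b) *$E_\lambda(N_1,N_2,\Gamma(f),\Gamma(g))=\ker(g-\lambda f)$.*

(c) *If a linear map $\pi$ has finite-dimensional kernel on the sum of the components of $Q$, then $Q$ and $\pi Q$ have the same spectrum.*

(d) *If $\theta:F\to\bar F'$ is a field embedding, then $\Omega(\theta Q_x(a))$ has spectrum $\{\theta(a)\}$, and its space $E_{\theta(a)}$ is $=^*\Omega(\theta X_1)$.*

(e) *If two such embeddings satisfy $\theta(A)\le^*\theta'(A)$ for all r.e. $A\subseteq F$, then $\theta=\theta'$.*

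**Proof.** The space $E_\lambda$ is built by linear preimages, intersections and a projection, which gives (a). Part (b) is immediate. For (c), add the kernel in question to each component, obtaining $Q'=^*Q$. Then $E_\lambda(\pi Q)=\pi E_\lambda(Q')$.

For (d), let $f$ send $d\theta(x^1_n)$ to $d\theta(x^2_n)$. Up to the span of $d\theta(a)$, the last two components are $\Gamma(f)$ and $\Gamma(\theta(a)f)$. So (a) and (b) apply. Part (e) follows from (a) and (d). □

Now fix an order isomorphism $\Phi:\mathcal L^*(F)\to\mathcal L^*(F')$. For each r.e. $A\subseteq F$, choose an r.e. representative $\Phi A$ of $\Phi[A]$, and put $\Psi(A)=\Omega(\Phi A)\subseteq\Omega'$. The map $\Psi$ preserves and reflects $\le^*$, and it takes unions to sums up to $=^*$. By Lemma 2.1,
$$\Omega(A)\cap\Omega(B)=^*0\quad\Longrightarrow\quad\Psi(A)\cap\Psi(B)=^*0.\tag{1}$$
This suffices to carry out von Neumann's coordinate calculations [14] inside $\Omega'$, while keeping track of the fields in which the coefficients lie.

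**Lemma 4.3.** *Let $x$ be a frame over an r.e. set $A$. There are a space $N=^*\Psi(X_1)$ with an infinite recursive basis and a unital ring homomorphism $\phi:\mathcal R_A\to\mathcal Q(N)$ such that:*

(a) *$\phi$ vanishes on finite matrices;*

(b) *$\ker(\phi(a)-\lambda)=^*E_\lambda(\Psi Q_x(a))$ for all $a\in F$ and $\lambda\in\bar F'$;*

(c) *each $\phi(g)$ has a representative whose entries in this basis form a set $\le^*\Phi(A\cup X)$.*

**Proof.** Put $N_0=\Psi(A)$. For $i=1,2,3$, recursively list a transcendence basis $Y_i$ of $\Phi X_i$, and put $N_i=\Omega(Y_i)$. By (1), after deleting finitely many members of each $Y_i$, the sum $N_0+N_1+N_2+N_3$ is direct. Choose any complement of it, and let $p_i:\Omega'\to N_i$ be the projections.

*Graphs.* Let $g\in\mathcal R_A$ and $G=G_{ij}(g)$. Then $X_i\le^*A\cup G\cup X_j$ and $G\le^*A\cup X_i\cup X_j$. Up to $=^*$, the space $\Omega(A\cup G)$ is spanned by $\Omega(A)$ and the vectors $dx^i_n-\sum_mg(m,n)\,dx^j_m$. So it meets $\Omega(X_j)$ in finite dimension. For $U=\Psi(A\cup G)$ we obtain
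$$N_i\le^*U+N_j,\qquad N_0\le^*U\le^*N_0+N_i+N_j,\qquad U\cap N_j=^*0 .$$

Take a finite $D\subseteq F'$ with $N_i\subseteq U+\Omega(D)+N_j$. Let $L$ be the field generated by $\Phi(A\cup G)\cup D\cup Y_i\cup Y_j$. It is r.e., and $L\le^*\Phi(A\cup X)$. For each $y\in Y_i$, search for an $L$-linear combination $w$ of differentials of members of $Y_j$ such that $dy-w\in U+\Omega(D)$. One exists by the second fact in Section 2.2. Setting $g_{ij}(dy)=w$ defines a recursive map $g_{ij}:N_i\to N_j$ with entries in $L$.

We have $N_0+\Gamma(g_{ij})\le^*U\le^*N_0+\Gamma(g_{ij})+N_j$. The modular law therefore gives
$$\Psi(A\cup G_{ij}(g))=^*N_0+\Gamma(g_{ij}).\tag{2}$$

We repeatedly use that a linear map with finite rank on each of finitely many spaces has finite rank on any space $\le^*$ their sum. Applied to $g_{ij}p_i+p_j$, this shows that (2) determines $g_{ij}$ up to $\equiv$. Applied to $p_1+1_{21}p_2$ and $G_{12}(1)=^*G_{21}(1)$, it gives $1_{21}1_{12}\equiv1$.

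*Products.* For distinct $i,j,l$ we have $G_{il}(hg)\le^*A\cup G_{ij}(g)\cup G_{jl}(h)$. The map $h_{jl}g_{ij}p_i+h_{jl}p_j+p_l$ annihilates $N_0$, $\Gamma(g_{ij})$ and $\Gamma(h_{jl})$. So it has finite rank on $\Gamma((hg)_{il})$, which means
$$(hg)_{il}\equiv h_{jl}\,g_{ij}.\tag{3}$$

*Sums.* Let $H$ consist of the elements $x^1_n-\sum_mg(m,n)x^2_m-\sum_mh(m,n)x^3_m$. Then $H\le^*A\cup G_{12}(g)\cup X_3$ and $H\le^*A\cup G_{13}(h)\cup X_2$. Hence $\pi_1=g_{12}p_1+p_2$ and $\pi_2=h_{13}p_1+p_3$ have finite rank on $\Psi(H)$. So does $\pi_1+1_{32}\pi_2$, which also annihilates $N_0+\Gamma(1_{32})$. Since $G_{12}(g+h)\le^*A\cup H\cup G_{32}(1)$, this map has finite rank on $\Gamma((g+h)_{12})$. Thus
$$(g+h)_{12}\equiv g_{12}+1_{32}h_{13}\equiv g_{12}+h_{12}.$$

Put $N=N_1$ and $\phi(g)=1_{21}g_{12}$. This map is unital and additive, and it satisfies (c). It is multiplicative because (3) gives
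$$h_{12}1_{21}g_{12}\equiv h_{32}1_{13}1_{21}g_{12}\equiv h_{32}1_{23}g_{12}\equiv h_{32}g_{13}\equiv(hg)_{12}.$$
If $g$ is finite, then $G_{12}(g)=^*X_1$, so $g_{12}\equiv0$. This is (a).

For $a\in F$, the construction of graphs also works with $\emptyset$ in place of $A$. It gives $\Psi(G_{12}(a))=^*\Gamma(f)$ for some $f:N_1\to N_2$, and uniqueness in (2) gives $f\equiv a_{12}$. By Lemma 4.2, $E_\lambda(\Psi Q_x(a))=^*\ker(a_{12}-\lambda1_{12})$. Finally, $1_{12}1_{21}\equiv1$ by symmetry, so $1_{21}$ has finite-dimensional kernel. This yields (b). □

**Lemma 4.4.** *If two frames $x$ and $z$ together form an independent family, then $\Psi Q_x(a)$ and $\Psi Q_z(a)$ have the same spectrum for every $a\in F$.*

**Proof.** Let $B=\{x^i_n-z^i_n:i\in\{1,2\},\,n\in\mathbb N\}$. Corresponding components of $Q_x(a)$ and $Q_z(a)$ become $=^*$ when $B$ is added to both. So the images of the two quadruples in $\Omega'/\Psi(B)$ are $=^*$. By (1), $\Psi(B)$ meets each of $\Psi(X_1\cup X_2)$ and $\Psi(Z_1\cup Z_2)$ in finite dimension. Now apply Lemma 4.2(a) and (c). □

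**Theorem 4.5.** *Let $F$ and $F'$ be admissible fields and let $\Phi:\mathcal L^*(F)\to\mathcal L^*(F')$ be an order isomorphism. Then there is exactly one field isomorphism $\sigma:F\to F'$ with $\sigma(A)=^*\Phi A$ for all r.e. $A\subseteq F$. This isomorphism is recursive.*

**Proof.** Uniqueness is Lemma 4.2(e).

*Step 1: an embedding.* Arrange the elements $\epsilon_{2n}$ into a frame $x$. Lemma 4.3 with $A=\emptyset$ and Theorem 3.3 give an embedding $\sigma:F\to\bar F'$ such that $\sigma(a)$ always lies in the spectrum of $\Psi Q_x(a)$. Call a frame *odd* if it consists of elements $\epsilon_{2n+1}$. By Lemma 4.4, $\sigma(a)$ lies in the spectrum of $\Psi Q_z(a)$ for every odd frame $z$.

*Step 2: sparse sets.* Call an r.e. set *sparse* if there is an odd frame over it. Let $b_0,b_1,\dots$ recursively enumerate a subfield $B$ of infinite transcendence degree. At stage $n$, choose $u_n\in B$ transcendental over $b_0,\dots,b_n$ and all earlier choices. Then choose a basis element of odd index transcendental over all of these and $u_n$. The chosen basis elements are independent over $\{u_n:n\in\mathbb N\}$, and also over $\{u_n+b_n:n\in\mathbb N\}$. So these two sets are sparse, and together they generate $B$.

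*Step 3: $\sigma(A)\le^*\Phi A$ for all r.e. $A$.* This is trivial if $A=^*\emptyset$. By Step 2, it suffices to treat a sparse set $A$ with a recursive enumeration $a_0,a_1,\dots$. Let $z$ be an odd frame over $A$, and let $\phi$ be given by Lemma 4.3 for $A$ and $z$.

We pack the sequence into finitely many matrices by means of a shift, a device familiar from [2,8]. Define
$$J\delta_{m,l}=\delta_{\langle0,m\rangle,l},\qquad h\delta_{\langle n,m\rangle,l}=\delta_{\langle n+1,m\rangle,l},\qquad P\delta_{\langle n,m\rangle,l}=a_n\delta_{m,l}.$$
These matrices lie in $\mathcal R_A$, and $Ph^nJ=a_n$.

By Lemma 4.3(c), $\phi(P)$, $\phi(h)$ and $\phi(J)$ have representatives with entries in one field $L\le^*\Phi(A\cup Z)$. Hence every $\phi(a_n)$ has a representative with entries in this same field. By Step 1 and Lemma 4.3(b), $\sigma(a_n)$ is an eigenvalue of that representative. An eigenvector has finite support, so $\sigma(a_n)$ is an eigenvalue of a finite principal submatrix and is algebraic over $L$. Thus $\sigma(A)\le^*\Phi(A\cup Z)$.

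Split $z$ into two disjoint frames $z'$ and $z''$, and apply this conclusion to both. By (1) and the modular law,
$$\Omega(\sigma A)\le^*(\Psi(A)+\Psi(Z'))\cap(\Psi(A)+\Psi(Z''))=^*\Psi(A).$$

*Step 4: $\sigma$ is an isomorphism inducing $\Phi$.* The same argument for $\Phi^{-1}$ gives an embedding $\tau:F'\to\bar F$. Let $\bar\tau:\bar F'\to\bar F$ be any extension of $\tau$. For every r.e. $A\subseteq F$,
$$\bar\tau\sigma(A)\le^*\tau(\Phi A)\le^*A .$$
By Lemma 4.2(e), $\bar\tau\sigma$ is the identity on $F$.

For every automorphism $\gamma$ of $\bar F'$ over $F'$, the map $\bar\tau\gamma$ also extends $\tau$. So $\bar\tau\gamma\sigma=\bar\tau\sigma$, and hence $\gamma\sigma=\sigma$. It follows that $\sigma(F)\subseteq F'$. By symmetry, $\sigma$ and $\tau$ are mutually inverse isomorphisms between $F$ and $F'$. Moreover, $\Phi A=\sigma\tau(\Phi A)\le^*\sigma(A)$. Together with Step 3, this gives $\sigma(A)=^*\Phi A$.

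*Step 5: $\sigma$ is recursive.* Return to the setting of Step 3. We now know that $\Psi Q_z(a)=^*\Omega(\sigma Q_z(a))$. By Lemmas 4.2(d) and 4.3(b), $\phi(a)\equiv\sigma(a)$ for every $a\in F$.

Let $s\delta_{m,l}=\delta_{m,l+1}$. This matrix commutes with $P$, $h$ and $J$. It has a left inverse, so $\phi(s)$ has finite-dimensional kernel. Let $q\delta_{m,0}=\delta_m$ and $q\delta_{m,l+1}=0$. Then $qs=0$ and $q$ has a right inverse, so $\phi(s)$ has infinite-dimensional cokernel. By (F2), a representative of $\phi(s)$ is not locally finite. Lemma 3.1, applied to the words $\phi(P)\phi(h)^n\phi(J)$, shows that $n\mapsto\sigma(a_n)$ is recursive.

Finally, take $B=F$ in Step 2. Then $\sigma(b_n)=\sigma(u_n+b_n)-\sigma(u_n)$ can be computed from $n$. □

Conversely, every recursive field isomorphism induces isomorphisms of both orders. For the lattice itself, the existence of an inducing field isomorphism is essentially contained in [4,6]. The effective version follows quickly from the theorem.

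**Corollary 4.6.** *For admissible $F$ and $F'$, every isomorphism $\mathcal L(F)\to\mathcal L(F')$ is induced by a unique recursive field isomorphism. Hence the automorphism groups of $\mathcal L(F)$ and $\mathcal L^*(F)$ are both canonically isomorphic to the group of recursive automorphisms of $F$.*

**Proof.** An isomorphism $f$ preserves the elements of finite height, which are the subfields of finite transcendence degree. So it induces an isomorphism of the quotients. By Theorem 4.5, we may assume that $F=F'$ and $f(A)=^*A$ for all $A$. We must show that $f$ is the identity.

Let $x$ be a frame over $\{a\}$, and put $L=f(\mathrm{cl}(X\cup\{a\}))$. Apply $\mathrm{cl}$, then $f$, then $\Omega$ to the components of $Q_x(a)$. By Lemma 4.2, the resulting quadruple has spectrum $\{a\}$. An automorphism $\gamma$ of $\bar F$ over $L$ acts on $\Omega$ by $c\,db\mapsto\gamma(c)\,d\gamma(b)$. This action preserves the four spaces and maps $E_a$ onto $E_{\gamma(a)}$. So every such $\gamma$ fixes $a$, and $a\in L$.

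Intersecting the fields $L$ for two frames that are jointly independent over $a$ gives $a\in f(\mathrm{cl}(\{a\}))$. Thus $A\subseteq f(A)$ for all $A$. The same holds for $f^{-1}$, so $f$ is the identity. □

## 5. Definability and learning from an informant

We treat both orders at once. Let $\mathcal P(F)$ be either $\mathcal L(F)$ or $\mathcal L^*(F)$, and let $[A]$ be the element given by an r.e. set $A$. Write $A\preceq B$ for $[A]\le[B]$. On subspaces and on subsets of $\mathbb N$ used as subscripts, $\preceq$ means inclusion in the first case. In the second case it means inclusion up to finite dimension or up to finitely many elements, respectively.

A relation on $\mathcal P(F)$ is *arithmetical* if its preimage under $e\mapsto[W_e]$ is. In this sense the order is $\Sigma^0_3$. For a sequence $(p_n)$, put $p_S=\{p_n:n\in S\}$.

**Theorem 5.1.** *For admissible $F$, a copy of $(\mathbb N,+,\cdot)$ and the map $e\mapsto[W_e]$ on this copy are definable with parameters in $\mathcal P(F)$. The formulas can be chosen independently of $F$.*

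**Proof.** Let $z_0,z_1,\dots$ recursively enumerate $F$, with each element occurring infinitely often. At stage $n$, choose four basis elements $x_n,y_n,u_n,v_n$ that are independent over $z_0,\dots,z_n$ and all earlier choices.

*Step 1: the elements $[x_S]$ with $S$ r.e. form a definable set.* Let $G=\{x_n-y_n:n\in\mathbb N\}$ and $H=\{y_n-nx_n:n\in\mathbb N\}$. We claim that $[A]$ has this form iff $A\preceq x_{\mathbb N}$ and some r.e. $B\preceq y_{\mathbb N}$ satisfies $A\preceq B\cup G$ and $B\preceq A\cup H$.

For $A=x_S$, take $B=y_S$. Conversely, let $U=\Omega(A)\cap\Omega(x_{\mathbb N})$. Choose a linear map $\alpha$ that fixes each $dy_n$ and sends $dx_n$ to $dy_n$. Choose $\beta$ that fixes each $dx_n$ and sends $dy_n$ to $n\,dx_n$. They annihilate $\Omega(G)$ and $\Omega(H)$, respectively. Hence $\alpha U\preceq\Omega(B)$ and $\beta\Omega(B)\preceq U$, so $\beta\alpha U\preceq U$.

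On $\Omega(x_{\mathbb N})$, the map $\beta\alpha$ is diagonal with distinct eigenvalues. Therefore $U+\Omega(x_D)$ is invariant for some finite $D$, with $D=\emptyset$ in the case of $\mathcal L(F)$. Being invariant, this r.e. space equals $\Omega(x_S)$ for an r.e. set $S$. This proves the claim.

*Step 2: recursive functions.* Let $f$ be a recursive function, and let $(p_n)$ be a recursive sequence such that $(x_n,p_n)_{n\in\mathbb N}$ is independent. Then $[p_{f(S)}]$ is the least $[B]\le[p_{\mathbb N}]$ with
$$x_S\preceq B\cup\{x_n-p_{f(n)}:n\in\mathbb N\}.$$
To see that it is least, apply a linear map that fixes each $dp_n$ and sends $dx_n$ to $dp_{f(n)}$. So $[x_S]\mapsto[p_{f(S)}]$ is definable. Taking $p=y$, once with $f$ and once with the identity, shows that $[x_S]\mapsto[x_{f(S)}]$ is definable too.

*Step 3: arithmetic.* Let $f_+(\langle m,l\rangle)=\langle m,l+1\rangle$ and $f_-(\langle m,l\rangle)=\langle m,\max(l-1,0)\rangle$. The conditions $f_\pm(S)\preceq S$ say that $S$ takes the same value at $\langle m,l\rangle$ and $\langle m,l+1\rangle$ for all, respectively almost all, pairs $(m,l)$. So they define the set of elements
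$$c(W)=[\{x_{\langle m,l\rangle}:m\in W,\ l\in\mathbb N\}],\qquad W\text{ r.e.}$$
In both orders, $c(W)\le c(W')$ iff $W\subseteq W'$. The atoms $c(\{m\})$ of this set will be our numbers.

By Step 2 with $\langle m,l\rangle\mapsto\langle g(m),l\rangle$, each recursive function $g$ is definable on the numbers. Taking for $g$ the two projections of the pairing and the maps $\langle m,n\rangle\mapsto m+n$ and $\langle m,n\rangle\mapsto mn$ gives addition and multiplication. Since $c(W_e)$ is determined by the numbers below it, $e\mapsto c(W_e)$ is definable. By Step 2 with $\langle m,l\rangle\mapsto m$, so is $e\mapsto[p_{W_e}]$ for each of the four sequences $p=u,\ u+z,\ v,\ v+z$.

*Step 4: all subfields.* Call an r.e. set $S$ *good* if the family $(z_n,u_n,v_n)_{n\in S}$ is independent. For good $S$, comparing differentials shows that
$$[z_S]=\bigl([u_S]\vee[(u+z)_S]\bigr)\wedge\bigl([v_S]\vee[(v+z)_S]\bigr).\tag{4}$$

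Every $B\in\mathcal L(F)$ equals $\mathrm{cl}(z_{S_0}\cup z_{S_1})$ for good $S_0$ and $S_1$. If $B$ has finite transcendence degree, use sufficiently late subscripts for the members of a transcendence basis. Otherwise enumerate $B$ as $b_0,b_1,\dots$. At stage $j$, choose $b'_j\in B$ transcendental over $b_j$ and over all $z_n,u_n,v_n$ with $n$ already used. Put a subscript of $b'_j$ into $S_0$ and a subscript of $b'_j+b_j$ into $S_1$, both larger than all used before.

Hence $\xi=[W_e]$ iff there are $i,j$ such that $W_i$ and $W_j$ are good, $\mathrm{cl}(W_e)=\mathrm{cl}(z_{W_i}\cup z_{W_j})$, and $\xi=[z_{W_i}]\vee[z_{W_j}]$. The last condition is definable by (4), and the others are arithmetical. They depend on $F$ only through finitely many programs, whose indices can be supplied as further parameters. □

The parameters are removed by recognizing standard models, as is customary for degree structures (compare [15]). Theorem 4.5 and Corollary 4.6 identify the resulting isomorphisms.

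**Theorem 5.2.** *Let $F$ be admissible.*

(a) *A relation on $\mathcal P(F)$ is definable without parameters iff it is arithmetical and invariant under the recursive automorphisms of $F$.*

(b) *There is a sentence that, for admissible $F'$, holds in $\mathcal P(F')$ iff $F'$ is recursively isomorphic to $F$.*

**Proof.** Fix an arithmetical formula $\rho(i,j)$ expressing $[W_i]\le[W_j]$ in $\mathcal P(F)$. For any parameter tuple $\bar p$ in $\mathcal P(F')$, the formulas of Theorem 5.1 define a candidate structure $M_{\bar p}$ and a relation $\nu_{\bar p}$. Call $\bar p$ *correct* if:

(i) $M_{\bar p}$ is a model of Robinson arithmetic;

(ii) $M_{\bar p}$ is standard;

(iii) $\nu_{\bar p}$ maps $M_{\bar p}$ onto $\mathcal P(F')$, and $\nu_{\bar p}(i)\le\nu_{\bar p}(j)$ iff $M_{\bar p}\models\rho(i,j)$.

Conditions (i) and (iii) are first-order. For (ii), note that the standard elements of $M_{\bar p}$ are those reached from its zero by finitely many successor steps. So they form a $\Sigma^0_r$ subset of $\mathcal P(F')$, where $r$ depends only on the formulas. By Theorem 5.1 for $F'$ and a universal $\Sigma^0_r$ predicate, a single formula $\chi(\xi,\bar q)$ defines every $\Sigma^0_r$ subset for suitable $\bar q$. Given (i), condition (ii) thus says that induction holds in $M_{\bar p}$ for $\chi(\xi,\bar q)$, for all $\bar q$. So correctness is first-order.

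For correct $\bar p$, the map $[W_e]\mapsto\nu_{\bar p}(e)$ is an isomorphism $\mathcal P(F)\to\mathcal P(F')$. By Section 4 it comes from a recursive field isomorphism. Correct tuples exist in $\mathcal P(F)$, so the sentence asserting their existence proves (b).

Definable relations are arithmetical and invariant. Conversely, let $R$ be arithmetical and invariant under recursive automorphisms of $F$. Then $R(\bar\xi)$ holds iff there are a correct $\bar p$ and a tuple $\bar e$ in $M_{\bar p}$ such that $\nu_{\bar p}(\bar e)=\bar\xi$ and $\bar e$ satisfies the arithmetical definition of $R$. □

**Corollary 5.3.** *Let $F$ be admissible, let $I$ be InfEx or InfBC, and let $\vartheta(\xi,\eta)$ be a formula in the language of order. Then the set of $\xi$ for which*
$$\{W\in\mathcal L(F):\mathcal P(F)\models\vartheta(\xi,[W])\}$$
*is $I$-learnable is definable without parameters in $\mathcal P(F)$.*

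**Proof.** Learnability says that some total learner succeeds on $\mathrm{cl}(W_e)$ for all $e$ with $\vartheta(\xi,[W_e])$. This is arithmetical in an index of $\xi$. A recursive automorphism of $F$ is a recursive permutation of $\mathbb N$, and it carries the class belonging to $\xi$ to the class belonging to the image of $\xi$. So Theorem 5.2(a) applies. □

The formula $\xi\le\eta$ gives the classes of superfields, which correspond to the classes studied in [9]. For $\mathcal E^*$, Proposition 2.3 shows that the analogous statement about InfEx fails already for the formula $\xi=\eta$.

## 6. Generalizing the results

Differentials are not available in a general matroid, but the number of automorphisms can still be bounded. Let $(X,\mathrm{cl})$ be a recursive matroid in the sense of [9, Definition 5.2]. It has a *dependence algorithm* if $a\in\mathrm{cl}(D)$ is decidable for finite $D$. Call it *thick* if for each independent pair $a,b$ there is an element of $\mathrm{cl}(\{a,b\})$ outside $\mathrm{cl}(\{a\})\cup\mathrm{cl}(\{b\})$. Let $a*b$ be the first such element. Vector spaces and fields of every characteristic are thick, as $a+b$ shows.

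Let $r(A\mid B)$ be the dimension of $A$ over $B$. Write $A\le^*B$ if it is finite, and let $\mathcal L^*(X)$ be the resulting order on r.e. sets.

**Theorem 6.1.** *Let $(X,\mathrm{cl})$ be a thick recursive matroid of infinite dimension with a dependence algorithm. Then there are finitely many elements of $\mathcal L^*(X)$ such that only the identity automorphism fixes all of them. In particular, $\mathcal L^*(X)$ has at most countably many automorphisms.*

**Proof.** Let $I$ be independent and $D$ finite. After adding finitely many members of $I$ to $D$, the set $I-D$ is independent over $D$. Consequently, $[I_1\cap I_2]=[I_1]\wedge[I_2]$ for r.e. $I_1,I_2\subseteq I$.

Step 4 of Theorem 5.1 therefore goes through with $*$ in place of $+$, if we enumerate only elements outside $\mathrm{cl}(\emptyset)$. It expresses every element of $\mathcal L^*(X)$ by suprema and infima of elements $[p_S]$, for four fixed recursive independent sequences $p$. So it suffices to find, for each such $p$, finitely many elements whose fixing forces all $[p_S]$ to be fixed.

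Treating the even and the odd terms of $p$ separately, we may assume that $p_n=b_{n,0}$ for a recursive independent array $(b_{n,l})$. Define the following sets.

- $B_n=\{b_{n,l}:l\in\mathbb N\}$.
- For $i\in\{0,1\}$, $C_i$ is the union of the $B_n$ with $n\equiv i\pmod2$.
- $H_i$ consists of the $b_{n,l}*b_{n+1,l}$ with $n\equiv i\pmod2$, and $V_i$ of the $b_{n,l}*b_{n,l+1}$ with $l\equiv i\pmod2$.
- $R_0$, $R_1$ and $R_2$ consist of the $b_{n,l}$ with $l$ zero, odd, and positive even, respectively.

Let an automorphism $\Phi$ fix the classes of $B_0$ and of all $C_i,H_i,V_i,R_i$. For $n\equiv i\pmod 2$ we have $[B_{n+1}]=([B_n]\vee[H_i])\wedge[C_{1-i}]$. So $\Phi$ fixes every $[B_n]$, and hence every $[B_n\cap R_i]$.

Given an r.e. set $S$, let $Y_i$ represent the image under $\Phi$ of $[R_i\cap\bigcup_{n\in S}B_n]$. Then
$$Y_i\le^*R_i,\qquad Y_0\cup Y_2\cup V_0=^*Y_1\cup V_0,\qquad Y_1\cup V_1=^*Y_2\cup V_1 .$$
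Choose a finite $D$ over which these become inclusions and equalities of closures. Enlarge it so that the array elements outside $D$ are independent over $D$. Choose $m$ such that $D$ meets no $B_n$ with $n\ge m$, and add $p_0,\dots,p_{m-1}$ to $D$. Put $Z=D\cup B_0\cup\dots\cup B_{m-1}$.

Let $n\in S$ and $n\ge m$. Since $[B_n\cap R_i]$ is fixed, the numbers $r_i=r(B_n\cap R_i\mid Y_i\cup Z)$ are finite. Over $Z$, the sets $R_0,R_2,V_0$ are mutually independent, and so are $R_1,V_0$. Therefore
$$r_0+r_2=r\bigl(B_n\cap(R_0\cup R_2)\mid Y_0\cup Y_2\cup V_0\cup Z\bigr)=r(B_n\cap R_1\mid Y_1\cup V_0\cup Z)=r_1 .$$
The same computation with $V_1$ gives $r_1=r_2$. Hence $r_0=0$, that is, $p_n\in\mathrm{cl}(Y_0\cup Z)$.

Now $Y_0\subseteq\mathrm{cl}(R_0\cup D)$, and $R_0$ and $Z$ are independent of each other over $D$. So already $p_n\in\mathrm{cl}(Y_0\cup D)$. Thus $[p_S]\le\Phi[p_S]$. The same argument for $\Phi^{-1}$ gives equality.

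Finally, $\mathcal L^*(X)$ is countable, and each automorphism is determined by the images of finitely many elements. □

Thickness cannot simply be omitted, since the trivial closure operator gives $\mathcal E^*$. Whether in positive characteristic all of the countably many automorphisms come from recursive automorphisms of the perfect closure is not settled here.

## References

[1] Rumen Dimitrov, Valentina Harizanov, Russell Miller, K.J. Mourad, Isomorphisms of non-standard fields and Ash's conjecture, in: Computability in Europe 2014, Lecture Notes in Comput. Sci., vol. 8493, Springer, 2014, pp. 143–152.

[2] Rumen Dimitrov, Valentina Harizanov, Andrey Morozov, Turing degrees and automorphism groups of substructure lattices, arXiv:1811.01224, 2018.

[3] David Eisenbud, Commutative Algebra with a View Toward Algebraic Geometry, Springer, New York, 1995.

[4] David M. Evans, Ehud Hrushovski, The automorphism group of the combinatorial geometry of an algebraically closed field, J. London Math. Soc. 52 (1995) 209–225.

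[5] Lisa R. Galminas, John W. Rosenthal, More undecidable lattices of Steinitz exchange systems, J. Symbolic Logic 67 (2002) 859–878.

[6] Jakub Gismatullin, Combinatorial geometries of field extensions, Bull. London Math. Soc. 40 (2008) 789–800.

[7] E. Mark Gold, Language identification in the limit, Inform. Control 10 (1967) 447–474.

[8] David R. Guichard, Automorphisms of substructure lattices in recursive algebra, Ann. Pure Appl. Logic 25 (1983) 47–58.

[9] Valentina S. Harizanov, Frank Stephan, On the learnability of vector spaces, J. Comput. System Sci. 73 (2007) 109–122.

[10] Richard E. Ladner, Mitotic recursively enumerable sets, J. Symbolic Logic 38 (1973) 199–211.

[11] George Metakides, Anil Nerode, Recursion theory on fields and abstract dependence, J. Algebra 65 (1980) 36–59.

[12] Charles F. Miller III, The word problem in quotients of a group, in: J.N. Crossley (Ed.), Aspects of Effective Algebra, Upside Down A Book Company, 1981, pp. 246–250.

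[13] Marvin L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

[14] John von Neumann, Continuous Geometry, Princeton University Press, 1960.

[15] André Nies, Richard A. Shore, Theodore A. Slaman, Interpretability and definability in the recursively enumerable degrees, Proc. London Math. Soc. 77 (1998) 241–291.

[16] Michael O. Rabin, Computable algebra, general theory and theory of computable fields, Trans. Amer. Math. Soc. 95 (1960) 341–360.

[17] Robert I. Soare, Automorphisms of the lattice of recursively enumerable sets, Part I: Maximal sets, Ann. of Math. 100 (1974) 80–120.

[18] Frank Stephan, Yuri Ventsov, Learning algebraic structures from text, Theoret. Comput. Sci. 268 (2001) 221–273.

[19] C.E. Mike Yates, Three theorems on the degrees of recursively enumerable sets, Duke Math. J. 32 (1965) 461–468.
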